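# A Trichotomy for Safe Learning of Interacting Concurrent Actions

Claude

*Autonomous unpublished manuscript*

**Background:** A learned action model is *safe* if every plan it admits works in the real domain. Mordoch et al. (2026) showed that learning such a model from concurrent joint actions can require a number of trajectories exponential in the number of agents, even when actions do not interact. They left conflicting and collaborative actions largely to future work.

**Objectives:** We determine which kinds of interaction can be learned safely at a cost polynomial in the number of agents.

**Methods:** An interaction is described by a rule on how many of the executed actions play each of several hidden roles. We allow every rule definable in Presburger arithmetic. This includes capacities, quorums, majorities, balance conditions and parities.

**Results:** Every finite language of such rules falls into one of three classes, and its class is decidable. In the first, one algorithm learns safe models with polynomial time and data. In the second, the sample complexity is superpolynomial but subexponential. In the third, it is exponential. The third class consists exactly of the languages in which some group of actions can be both indispensable and repeatable without limit.

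**Conclusions:** For counting rules, whenever polynomially many trajectories suffice for safe learning, polynomial time suffices too. This covers interactions in which the whole team takes part.

## 1 Introduction

Agents that act together affect one another. Two robots cannot share a doorway, a crate moves only if enough robots push it, and a table stays level only if equally many lift each end. Planning formalisms for interacting actions are well established (Boutilier and Brafman 2001; Crosby et al. 2014; Shekhar and Brafman 2020), but they assume that the interactions are given. Safe action model learning (Stern and Juba 2017) instead builds a model from past executions, and requires that the model never admit an invalid plan.

Mordoch et al. (2026) brought safe learning to concurrent observations. Their algorithms, MA-SAM and MA-SAM⁺, assume that actions do not interact, and their Theorem 4.8 gives a lower bound exponential in the number of agents acting at once. Their Section 7 turns to conflicts, concurrency constraints and collaborative effects. It sketches approaches to special cases, for instance by limiting the number of actions in an interaction. This leaves a basic question open. **Which interactions between concurrent actions can be learned safely at a cost polynomial in the number of agents?**

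We answer this question for all interactions expressible by counting actions in Presburger arithmetic (Theorem 3.5). Table 1 shows some consequences.

*Table 1. Trajectories needed with k agents, a fixed number of actions per agent, and polynomially many fluents.*

| Rules available to the domain | Trajectories |
|---|---|
| "At most r", "exactly r", "between l and u", bounded-size conflicts | polynomial |
| The first row, and "as many of one kind as of another" | polynomial |
| The first row, and "even" and "odd" | polynomial |
| All of the above together | superpolynomial, but $2^{o(k)}$ |
| Any language with "at least r" for some $r\ge1$, or with majority | $2^{\Theta(k)}$ |

The size of an interaction does not determine its difficulty. A balance condition may involve every agent and is still easy to learn. On the other hand, two easy languages can have a hard union.

Section 4 gives the efficient learner. Section 5 proves a structure theorem, which shows that every language this learner does not cover is hard for all learners. Section 6 separates the intermediate class from the exponential one. The structure theorem and this separation are the main technical contributions.

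## 2 Background and Related Work

A domain has a set $F$ of $N_F$ fluents and $k$ agents, each with $N_A$ actions of its own. Let $A$ be the set of all $N=kN_A$ actions. A *state* is an element of $\{0,1\}^F$. A *joint action* $\hat a\subseteq A$ contains at most one action of each agent, and the remaining agents perform NO-OP. We encode a *triplet* $z=\langle s,\hat a,s'\rangle$ by $n=N+2N_F$ bits.

We identify an action model with the set of triplets it allows. A model *enables solving* a problem if some trajectory of allowed triplets leads from the initial state to the goal. A model $M$ is *safe* for the real model $M^*$ if $M\subseteq M^*$.

### 2.1 Safe Action Model Learning

Safe learning is efficient for single-agent STRIPS (Stern and Juba 2017; Juba et al. 2021). Aineto and Scala (2024) describe it in terms of version spaces. It is related to reliable learning (Rivest and Sloan 1988), and closure algorithms for algebraic concept classes are classical (Helmbold et al. 1992).

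The *stars* used below are a form of the star number of Hanneke and Yang (2015) and of the non-redundancy of Bessiere et al. (2020). Recent classifications of non-redundancy, such as Sharma and Velusamy (2026), concern constraints of fixed arity, where the answer is always polynomial. Here a rule may count arbitrarily many actions.

### 2.2 Polynomials and Matching Vectors

The closest technical work is that of Jansen and Pieterse (2019). They sparsify constraints given by low-degree polynomial equations, building on an argument of Lovász, and observe that composite moduli obstruct related methods. Our learner uses the same linear algebra, with observations in place of constraints.

Our superpolynomial lower bound adapts constructions of Frankl and Wilson (1981), Barrington et al. (1994) and Grolmusz (2000). Our subexponential upper bound uses approximate duality (Ben-Sasson et al. 2014) and the rank-halving argument that Bhowmick et al. (2014) applied to matching vector families. Sharper bounds for those families have since appeared (Saraogi 2026; *Low-Error Extractors* 2027). Those bounds concern an inner product modulo an integer. We must treat several congruences together with exact integer equations.

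We use two results from additive combinatorics. In both, $S$ is a finite nonempty subset of an abelian group and $K\ge1$.

- **Balog–Szemerédi–Gowers** (Tao and Vu 2006, Section 2.5). If $y_1-y_2=y_3-y_4$ has at least $|S|^3/K$ solutions in $S$, then some $S'\subseteq S$ satisfies $|S'|\ge(2K)^{-O(1)}|S|$ and $|S'+S'|\le(2K)^{O(1)}|S'|$.
- **Polynomial Freiman–Ruzsa** (Gowers et al. 2024, Theorem 1.1). If $Lg=0$ for every group element $g$ and $|S+S|\le K|S|$, then $S$ is covered by $(2K)^{O(L^3)}$ cosets of a subgroup of size at most $|S|$.

## 3 Problem Definition

**Definition 3.1 (Interaction language).** A *rule* is a set $R\subseteq\mathbb N^q$ defined by a Boolean combination of linear inequalities and linear congruences with integer coefficients. A *language* $\Gamma$ is a finite set of rules that includes $\mathsf{none}=\{0\}$ and $\mathsf{one}=\{1\}$.

Rules are exactly the sets definable in Presburger arithmetic. Every rule can be written, effectively, as a finite union of sets
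$$b+\mathbb Ng_1+\dots+\mathbb Ng_t,\qquad b,g_1,\dots,g_t\in\mathbb N^q \tag{1}$$
(Ginsburg and Spanier 1966). By the theorem of Parikh (1966), rules include every condition of the form "these actions can be ordered so that a given finite-state resource accepts them."

**Definition 3.2 (Γ-model).** Fix a width $w\ge3$. An *atom* is a fluent literal evaluated in $s$, a fluent literal evaluated in $s'$, or an expression $R(E_1,\dots,E_q)$ with $R\in\Gamma$ and $E_1,\dots,E_q\subseteq A$. The last kind holds when
$$(|\hat a\cap E_1|,\dots,|\hat a\cap E_q|)\in R.$$
The sets $E_i$ are called *roles*, and they may overlap. A *clause* is a disjunction of at most $w$ atoms. A *Γ-model* is a conjunction of any number of clauses that allows at most one $s'$ for each $s$ and $\hat a$.

**Example 3.3.** Write $\ell'$ for the literal $\ell$ evaluated in $s'$, and let $\mathsf{some}=\{1,2,\dots\}$. Let $\mathit{Pre}_\ell$ and $\mathit{Eff}_\ell$ be the actions that have $\ell$ as a precondition and as an effect. The grounded semantics of Mordoch et al. consists of the clauses
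$$\ell\vee\mathsf{none}(\mathit{Pre}_\ell),\qquad \ell'\vee\mathsf{none}(\mathit{Eff}_\ell),\qquad \ell\vee\neg\ell'\vee\mathsf{some}(\mathit{Eff}_\ell),$$
together with $\mathsf{none}(\{a\})\vee\mathsf{none}(\{b\})$ for each interfering pair.

A crate that admits at most $r$ pushers, and moves when at least two push, is described by
$$[0,r](E),\qquad f'\vee[0,1](E),\qquad f\vee\neg f'\vee[2,r](E),\qquad \neg f\vee f'.$$
Here $f$ means that the crate has moved, and $E$ is the set of actions that push it.

**Assumptions.** The learner knows $\Gamma$, $w$, $F$ and $A$. It knows neither the clauses of $M^*$ nor their roles. It receives fully observed trajectories, drawn independently from an arbitrary distribution over problems paired with trajectories that solve them in $M^*$.

Following Definition 4.7 of Mordoch et al., the *sample complexity* $m_\Gamma(\epsilon,\delta)$ is the least number of trajectories for which some learner has the following guarantee for every Γ-model and every distribution. Its output is always safe, and with probability at least $1-\delta$ the output enables solving a random problem with probability at least $1-\epsilon$.

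**Definition 3.4 (Pumps and characteristics).** A *pump* of a rule $R$ is a pair $c,d\in\mathbb N^q$ such that
$$c\notin R\qquad\text{and}\qquad c+jd\in R\ \text{ for all }j\ge1.$$
A *characteristic* is $0$ or a prime. For each characteristic $p$, the class $\mathcal L_p$ consists of the rules built by finite unions and intersections from the following basic conditions on the count vector:

- for $p=0$, linear equations with integer coefficients;
- for $p$ prime, equations $c_i=b$ on a single count, and linear congruences modulo powers of $p$.

In a pump, one copy of the group $d$ is needed and any number of copies will do. For example, $(0,1)$ is a pump of $\mathsf{some}$, the only rule in Example 3.3 that has one.

**Theorem 3.5 (Trichotomy).** *Fix $\Gamma$ and $w\ge3$, and let $0<\epsilon,\delta\le1/4$. Exactly one of the following cases holds.*

**(I)** *$\Gamma\subseteq\mathcal L_p$ for some characteristic $p$. Then, for a constant $D$, a polynomial-time safe learner needs only*
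$$O\!\left(\frac{n^D+\log(1/\delta)}{\epsilon}\right)\ \text{ trajectories.}$$

**(II)** *No rule of $\Gamma$ has a pump, and $\Gamma$ is contained in no $\mathcal L_p$. Then*
$$\frac{k^{\Omega(\log k/\log\log k)}}{\epsilon}\ \le\ m_\Gamma(\epsilon,\delta)\ \le\ N_F^{\,w}\,2^{o(N)}\,\frac{\log(1/\delta)}{\epsilon}.$$

**(III)** *Some rule of $\Gamma$ has a pump. Then*
$$\frac{N_A^{\Omega(k)}}{\epsilon}\ \le\ m_\Gamma(\epsilon,\delta)\ \le\ O\!\left(N_F^{\,w}\,(N_A+1)^k\,\frac{\log(1/\delta)}{\epsilon}\right).$$

*The lower bounds assume $N_A\ge2$, $N_F\ge N$ and sufficiently large $k$. They hold even if the learner may be unsafe on its failure event of probability $\delta$. All asymptotic notation depends only on $\Gamma$ and $w$. Given $\Gamma$, it is decidable which case holds.*

## 4 Safe Learning by Linear Span (Span-SAM)

Let $\mathbb K_0=\mathbb Q$, and let $\mathbb K_p=\mathbb F_p$ for a prime $p$. We use two elementary facts here and in Section 5.

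**(F1)** If a polynomial of degree at most $D$ takes integer values on a Boolean cube, its multilinear form has integer coefficients. They are at most $2^D$ times its largest absolute value on the cube. This follows by Möbius inversion.

**(F2)** Let $Q$ be a power of a prime $p$, and let $\beta_Q(t)=\binom{t+Q-1}{Q-1}$, a polynomial of degree $Q-1$. By Lucas's theorem, for $t\in\mathbb N$ we have $\beta_Q(t)\equiv1\pmod p$ if $Q\mid t$, and $\beta_Q(t)\equiv0\pmod p$ otherwise.

**Lemma 4.1.** *If $\Gamma\subseteq\mathcal L_p$, there is a constant $D$ such that the triplets satisfying any one clause are the common zeros of some polynomials over $\mathbb K_p$ of degree at most $D$.*

*Proof.* Each count $|\hat a\cap E|$ is linear in the bits of the triplet. Fluent literals therefore have degree one, and so do the basic conditions of $\mathcal L_0$.

Let $p$ be prime. A congruence modulo a power $Q$ of $p$ can be written as $Q\mid t$, where $t$ is an affine function of the bits with coefficients in $\mathbb N$. By (F1) and (F2), it is the zero set of $\beta_Q(t)-1$ reduced modulo $p$.

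Next consider $|\hat a\cap E|=b$. All products of $b+1$ distinct bits from $E$ vanish exactly when the count is at most $b$. Add to these the congruence $|\hat a\cap E|\equiv b\pmod Q$, for a power $Q>b$ of $p$.

For a conjunction, take the union of the two families of polynomials. For a disjunction, take their pairwise products. A clause involves a bounded number of these operations. □

Let $\varphi(z)$ list the values at $z$ of all multilinear monomials of degree at most $D$. Its length is $n_D=\sum_{j\le D}\binom nj$.

**Algorithm 1: Span-SAM**

1. **Input:** trajectories $\mathcal T$, and the $p$ and $D$ of Lemma 4.1.
2. By Gaussian elimination over $\mathbb K_p$, compute $\mathcal S=\operatorname{span}\{\varphi(z): z\text{ is a triplet in }\mathcal T\}$.
3. **Return** $M=\{z:\varphi(z)\in\mathcal S\}$, represented by a basis of $\mathcal S$.

**Example 4.2.** Suppose that each agent has two actions and never idles, and that all $2^k$ resulting joint actions lead from $s$ to the same $s'$. No effect can be attributed to an individual action.

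A polynomial of degree $D$ on $\{0,1\}^k$ is determined by its values at the points of weight at most $D$. So after seeing the $O(k^D)$ joint actions in which at most $D$ agents choose their second action, Span-SAM admits all $2^k$. This inference would be unsafe if $\mathsf{some}\in\Gamma$, since the clause $\mathsf{some}(A\setminus\hat a)$ excludes exactly one of these joint actions.

### 4.1 Theoretical Analysis

#### 4.1.1 Safety

**Theorem 4.3.** *If $\Gamma\subseteq\mathcal L_p$, the model returned by Span-SAM is safe.*

*Proof.* Every polynomial that Lemma 4.1 assigns to a clause of $M^*$ is a linear functional of $\varphi(z)$. It vanishes on the observed triplets, and hence on $\mathcal S$. Thus every $z\in M$ satisfies every clause of $M^*$. □

#### 4.1.2 Runtime

Processing $N_{\mathcal T}$ triplets takes $O(N_{\mathcal T}n_D^2)$ field operations. Over $\mathbb Q$, the entries of a reduced basis are ratios of minors of a 0/1 matrix, so they have polynomial length.

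Membership in $M$ is decided by a circuit of polynomial size. This yields a classical planning domain of polynomial size, which simulates a joint step by choosing the bits of $\hat a$ and $s'$, evaluating the gates in order, and copying $s'$ to $s$ if the circuit accepts. Goals are tested only between simulated steps.

#### 4.1.3 Sample Complexity

**Theorem 4.4.** *If $\Gamma\subseteq\mathcal L_p$, then $m\ge\frac2\epsilon\left(n_D+\ln\frac1\delta\right)$ trajectories suffice for Span-SAM.*

*Proof.* Let $\mathrm{err}_t$ be the probability that a fresh trajectory is not contained in the model learned from the first $t$ trajectories. It is nonincreasing in $t$, and it bounds the probability that a random problem cannot be solved.

Let $I_t=1$ if trajectory $t$ enlarges $\mathcal S$ or $\mathrm{err}_{t-1}\le\epsilon$, and let $I_t=0$ otherwise. Given the past, $I_t=1$ with probability at least $\epsilon$. Hence $\mathbb E\,2^{-\sum_t I_t}\le e^{-\epsilon m/2}$.

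If $\mathrm{err}_m>\epsilon$, every step with $I_t=1$ raised the dimension, so $\sum_tI_t\le n_D$. By Markov's inequality this has probability at most $2^{n_D}e^{-\epsilon m/2}\le\delta$. □

## 5 Languages Beyond Span-SAM

### 5.1 Stars

A *star* of size $\sigma$ consists of joint actions $\hat a_1,\dots,\hat a_\sigma$ and clauses $C_1,\dots,C_\sigma$ without fluent literals, such that $\hat a_j$ satisfies $C_i$ exactly when $i\ne j$. Let $\sigma(k)$ be the largest size of a star with $k$ agents. The joint actions of a star are distinct, so $\sigma(k)\le(N_A+1)^k$.

**Lemma 5.1.** *Let $\epsilon,\delta\le1/4$.*

*(a) If $N_F\ge N$, then $m_\Gamma(\epsilon,\delta)\ge\sigma(k-1)/(16\epsilon)$. This also holds for learners that may be unsafe on their failure event.*

*(b) $m_\Gamma(\epsilon,\delta)=O\big(N_F^{\,w}\,\sigma(k)\log(1/\delta)/\epsilon\big)$.*

*Proof.* (a) Take a star of size $\sigma$ on the first $k-1$ agents, and let $a_0$ be an action of agent $k$. Reserve a fluent $g_a$ for each action $a$. The model $M_0$ records executed actions through the clauses
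$$\neg g_a\vee g_a',\qquad \mathsf{none}(\{a\})\vee g_a',\qquad g_a\vee\mathsf{one}(\{a\})\vee\neg g_a',$$
and leaves all other fluents unchanged. It also has the clauses
$$\mathsf{none}(A)\vee\mathsf{one}(\{a_0\}),\qquad \mathsf{none}(\{a_0\})\vee\neg g_{a_0}.$$
These allow at most one nonempty joint action in a trajectory.

Problem $\Pi_j$ starts with all fluents false. Its goal is that $g_a$ hold exactly for $a\in\hat a_j\cup\{a_0\}$. Every solution must use the triplet $z_j$ that executes this joint action from the initial state. The Γ-model $M_j=M_0\wedge C_j$ forbids $z_j$ and allows every other $z_i$.

Let $\mathcal D$ give probability $4\epsilon/\sigma$ to each pair $(\Pi_j,z_j)$. It gives the remaining probability to a problem with an empty goal and an empty trajectory. Obtain $\mathcal D_j$ by moving the mass of $\Pi_j$ to that trivial problem.

The distribution $\mathcal D_j$ is legal for $M_j$. On samples from it, the learner therefore admits $z_j$ with probability at most $\delta$. Samples of size $m$ from $\mathcal D$ and $\mathcal D_j$ are at total variation distance at most $4\epsilon m/\sigma$. So on samples from $\mathcal D$, the learner admits $z_j$ with probability at most $\delta+4\epsilon m/\sigma$.

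Success on $M_0$ and $\mathcal D$ requires admitting at least three quarters of the $z_j$. Averaging over $j$ gives
$$\tfrac34(1-\delta)\le\delta+4\epsilon m/\sigma,$$
so $m\ge5\sigma/(64\epsilon)$.

(b) Return the conjunction of all clauses satisfied by all observed triplets. This model is safe, and it grows with the sample.

Among $t+1$ trajectories, call one *essential* if it is not contained in the model learned from the others. Each essential trajectory has a triplet that violates some clause satisfied throughout the other trajectories. Choose one such triplet and clause for each, and group them by the set of fluent literals in the clause. There are at most $(4N_F+1)^w$ groups.

Within a group, every chosen triplet falsifies all of those literals. Deleting the literals therefore leaves a star. So at most $\sigma^*=(4N_F+1)^w\sigma(k)$ trajectories are essential.

Define $\mathrm{err}_t$ as in Theorem 4.4. By symmetry, $\mathbb E\,\mathrm{err}_t\le\sigma^*/(t+1)$. A batch of $\lceil2\sigma^*/\epsilon\rceil$ trajectories thus achieves error at most $\epsilon$ with probability at least $1/2$. Since the model grows with the sample, $\lceil\log_2(1/\delta)\rceil$ batches suffice. □

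### 5.2 Rules with a Pump

Write $\Delta(x,y)$ for the Hamming distance between two words.

**Lemma 5.2.** *If a rule $R\in\Gamma$ has a pump, then $\sigma(k)\ge N_A^{\Omega(k)}$ for large $k$.*

*Proof.* Let $(c,d)$ be the pump, and let $b$ be the largest entry of $c$ and $d$. Form teams $0,1,\dots,t$ of $b$ agents each, where $t=\lfloor k/b\rfloor-1$. For $y\in[N_A]^t$, the joint action $\hat a_y$ has every agent of team $0$ perform its first action, and every agent of team $i\ge1$ perform its action number $y_i$.

For $x\in[N_A]^t$, define the role $E_r$ as follows. It contains the first actions of $c_r$ agents of team $0$. For each $i\ge1$, it also contains all actions except number $x_i$ of $d_r$ agents of team $i$.

The count vector of $\hat a_y$ is then $c+\Delta(x,y)d$, which lies in $R$ exactly when $x\ne y$. This is a star of size $N_A^t$. □

### 5.3 The Structure of Rules without a Pump

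A *coset* means a coset of a subgroup of $\mathbb Z^q$. By the Smith normal form, cosets are exactly the nonempty solution sets of finite systems of linear equations and congruences.

**Lemma 5.3.** *A rule has no pump if and only if it is the intersection of $\mathbb N^q$ with a finite union of cosets. In particular, no rule in any $\mathcal L_p$ has a pump.*

*Proof.* Suppose $R$ has no pump. For each set (1) in a representation of $R$, put
$$\Lambda=\textstyle\sum_i\mathbb Zg_i,\qquad \pi=\sum_ig_i.$$
If $c\in\mathbb N^q\cap(b+\Lambda)$ and $K$ is large, then $c+jK\pi$ lies in (1) for all $j\ge1$. Hence $c\in R$. Thus $R$ is the union of the sets $\mathbb N^q\cap(b+\Lambda)$, which we call its *components*.

Conversely, let $R$ have the stated form, and suppose $c+jd\in R$ for all $j\ge1$. One of the cosets, say $b+\Lambda$, contains $c+t!\,d$ for infinitely many $t$. Subtracting two such points shows that $\Lambda$ contains a positive multiple of $d$. It therefore contains $t!\,d$ for all large $t$, and so $c\in b+\Lambda$. □

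**Definition 5.4.** A rule $R$ *expresses a prime $p$* if there are $c,d\in\mathbb N^q$ such that, for $j\in\mathbb N$,
$$j\equiv0\!\!\pmod p\ \Rightarrow\ c+jd\notin R,\qquad j\equiv1\!\!\pmod p\ \Rightarrow\ c+jd\in R.$$
It *expresses $0$* if there are $c,d,d'\in\mathbb N^q$ such that, for $j,j'\in\mathbb N$,
$$c+jd+j'd'\in R\iff j=j'.$$

**Theorem 5.5.** *Let $R$ have no pump, and let $p$ be a characteristic. Then $R\in\mathcal L_p$, or $R$ expresses a characteristic other than $p$. A witness for one of these alternatives can be computed.*

*Proof.* Assume that $R$ expresses no other characteristic. Fix a component, with $b,\Lambda,\pi$ as in Lemma 5.3. It suffices to find a set in $\mathcal L_p$ that contains this component and is contained in $R$.

Let $I$ be the support of $\pi$, and let $\mathbb Z^I$ be the group of integer vectors vanishing outside $I$. Then $\pi\in\Lambda\subseteq\mathbb Z^I$. Put
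$$\bar\Lambda=\begin{cases}\mathbb Q\Lambda\cap\mathbb Z^q&\text{if }p=0,\\ \mathbb Z^I&\text{if }p\text{ is prime,}\end{cases}\qquad X=b+\bar\Lambda .$$

Intersect $X$ with the coset of each component of $R$. Every nonempty intersection is a coset of a subgroup of $\bar\Lambda$. Let $U$ be the union of those of finite index in $\bar\Lambda$, and let $V$ be the union of the rest. Then
$$R\cap X=\mathbb N^q\cap(U\cup V).$$

Choose $L\ge1$ with $U+L\bar\Lambda=U$. The set $V$ is covered by finitely many hyperplanes $h_t=\alpha_t$, where each integer linear form $h_t$ is not identically zero on $\bar\Lambda$. Choose $g\in\bar\Lambda$ with $h_t(g)\ne0$ for all $t$. After adding a sufficiently large multiple of $\pi$, we may also assume that $g$ is positive on $I$.

*Step 1: the periods of $U$.* Let $\Sigma=\{d\in\bar\Lambda:U+d=U\}$. We claim that $R$ expresses every prime $p'$ dividing the finite index $[\bar\Lambda:\Sigma]$.

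Choose $d$ of order $p'$ modulo $\Sigma$. Some $c\in X\setminus U$ has $c+d\in U$. Otherwise $U-d\subseteq U$, and iterating this $p'$ times would give $d\in\Sigma$.

Add $KLg$ to both $c$ and $d$, for a large $K$. This does not change which points $c+jd$ lie in $U$. It puts $c$ and $d$ in $\mathbb N^q$. It also gives $h_t(c+jd)-\alpha_t$ the sign of $h_t(g)$ for all $j\ge0$, so these points avoid $V$. Hence $c+jd\in R$ exactly when $c+jd\in U$, which proves the claim.

If $p=0$, the index must therefore be one. Since $\Lambda$ has finite index in $\bar\Lambda$, the set $U$ is nonempty, so $U=X$. The set $\mathbb N^q\cap X$ is defined by linear equations, and this case is complete.

If $p$ is prime, the index is a power $Q$ of $p$, so $U+Q\mathbb Z^I=U$. Membership in $U$ is determined by the exact counts outside $I$ and their residues modulo $Q$ inside $I$. Thus $\mathbb N^q\cap U\in\mathcal L_p$. It remains to show that $b+\Lambda\subseteq U$.

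*Step 2: a point outside $U$ makes $R$ express $0$.* Suppose $c\in(b+\Lambda)\setminus U$. Scale $g$ so that $|h_t(g)|>|h_t(c)-\alpha_t|$ for all $t$. Choose $K$ larger than every $|h_t(g)|$, and large enough that
$$c^*=c+KL\pi,\qquad d=L(K\pi+g),\qquad d'=L(K\pi-g)$$
lie in $\mathbb N^q$. For $j,j'\in\mathbb N$, consider
$$y=c^*+jd+j'd'=c+(1+j+j')KL\pi+(j-j')Lg.$$
If $j=j'$, then $y\in b+\Lambda$, so $y\in R$.

Now let $j\ne j'$. We have $y\notin U$, because $y-c\in L\bar\Lambda$. Moreover,
$$h_t(y)-\alpha_t=\big(h_t(c)-\alpha_t\big)+(1+j+j')KL\,h_t(\pi)+(j-j')L\,h_t(g).$$
If $h_t(\pi)\ne0$, the middle term exceeds the other two combined in absolute value. If $h_t(\pi)=0$, the last term exceeds the first. So $y\notin V$, and hence $y\notin R$. Thus $R$ expresses $0$, contrary to assumption.

Every step is a computation with explicitly given lattices and finite quotient groups, so the proof is effective. □

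### 5.4 Languages That Mix Characteristics

**Lemma 5.6.** *If the rules of $\Gamma$ express two different characteristics, then $\sigma(k)\ge k^{\Omega(\log k/\log\log k)}$ for large $k$.*

*Proof.* Let $R$ express a prime $p$ through $c,d$, and let $R'$ express $p'\ne p$. We index the star by words in $[\nu]^\nu$. Encode a word $y$ by $\nu^2$ bits, one for each position and letter. For fixed $x$, the distance $\Delta=\Delta(x,y)\in\{0,\dots,\nu\}$ is an affine function of these bits.

Choose a power $Q$ of $p$ with $\sqrt\nu<Q\le p\sqrt\nu$. Let $u$ be the multilinear form of $1-\beta_Q(\Delta)$, with its coefficients reduced modulo $p$ to $\{0,\dots,p-1\}$. By (F2),
$$c+u(y)\,d\in R\iff Q\nmid\Delta. \tag{2}$$
We need a second condition that fails at $\Delta=0$ and holds at every positive multiple of $Q$ up to $\nu$.

- If $p'$ is prime, repeat the construction for $R'$ with a power $Q'$ of $p'$ in $(\sqrt\nu,p'\sqrt\nu]$. This works because $Q$ and $Q'$ are coprime and $QQ'>\nu$.
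- If $p'=0$, let $c',d',d''$ witness this. Write the multilinear form of $\prod_{1\le i\le\nu/Q}(\Delta-iQ)$ as $v^+-v^-$, where both parts have nonnegative coefficients. Use the condition $c'+v^+(y)\,d'+v^-(y)\,d''\in R'$, which holds exactly when the product is zero.

The disjunction of (2) and the second condition holds exactly when $x\ne y$. By (F1), each argument passed to $R$ or $R'$ is a multilinear polynomial of degree at most $D'=O(\sqrt\nu)$, with coefficients in $\{0,\dots,K\}$, where $K=\nu^{O(\sqrt\nu)}$.

Create $K$ agents for each monomial of degree at most $D'$, including the constant monomial. In $\hat a_y$, an agent performs its first action if its monomial equals one at $y$, and idles otherwise. Each of the above polynomials then equals $|\hat a_y\cap E|$ for a role $E$ that depends only on $x$.

This gives a star of size $\nu^\nu$ on $\nu^{O(\sqrt\nu)}$ agents. Take $\nu$ to be a sufficiently small constant multiple of $(\log k/\log\log k)^2$. □

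## 6 A Subexponential Bound without Pumps

We now show that pumps are the only source of exponential sample complexity.

**Theorem 6.1.** *Fix a finite union of cosets $P\subseteq\mathbb Z^q$. Suppose that $W_i\in\{0,1\}^{q\times N}$ and $x_i\in\{0,1\}^N$, for $i\in J$, satisfy*
$$W_ix_j\in P\iff i\ne j.$$
*Then $|J|\le2^{o(N)}$.*

The proof passes to a large subfamily on which every rational character of $W_ix_j$ is constant or pseudorandom. Each equation defining $P$ then either is almost never satisfied, or has a linear form that takes only $o(N)$ values. Equations of the second kind are controlled by a matrix of small rank.

Write $\mathrm e(t)=\exp(2\pi\sqrt{-1}\,t)$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. In this section a prime on a random variable denotes an independent copy.

### 6.1 Approximate Duality

The next lemma follows the method of Ben-Sasson et al. (2014) and Bhowmick et al. (2014). We prove the form that we need.

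**Lemma 6.2.** *Fix $L\ge2$ and let $G=(\mathbb Z/L)^N$. Along a sequence $N\to\infty$, let $u_i,v_i\in G$ for $i\in J$. Suppose that the matrix $\Theta_{ij}=\mathrm e(\langle u_i,v_j\rangle/L)$ satisfies $\|\Theta\|\ge2^{-o(N)}|J|$. Then there are subgroups $H\le G$ such that one coset of $H^\perp$ contains $u_i$ for a $2^{-o(N)}$ fraction of the indices, and one coset of $H$ contains $v_i$ for a $2^{-o(N)}$ fraction of the indices.*

*Proof.* Let $X$ and $Y_{-1}$ be $u_i$ and $v_j$ for independent uniform indices. Put $\psi(y)=|\mathbb E\,\mathrm e(\langle X,y\rangle/L)|^2$. Then
$$\mathbb E\,\psi(Y_{-1}-Y_{-1}')=\frac{\|\Theta^*\Theta\|_F^2}{|J|^4}\ge\frac{\|\Theta\|^4}{|J|^4}=:2\gamma_0 .$$
Set $\gamma_{t+1}=\gamma_t^2/2$. We construct random variables $Y_0,Y_1,\dots$ inductively.

Suppose $\mathbb E\,\psi(Y_{t-1}-Y_{t-1}')\ge2\gamma_t$. Then $Y_{t-1}-Y_{t-1}'$ lies in $\{\psi\ge\gamma_t\}$ with probability at least $\gamma_t$. Sort this set by decreasing probability. Comparison with the harmonic series gives a nonempty initial segment $S_t$ such that
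$$\Pr[Y_{t-1}-Y_{t-1}'=y]\ge\frac{\gamma_t}{(1+\ln|G|)\,|S_t|}\qquad\text{for all }y\in S_t. \tag{3}$$
Let $Y_t$ be uniform on $S_t$. For suitable unit phases $\theta(y)$, two applications of Cauchy–Schwarz give
$$\gamma_t\le\big|\mathbb E_X\mathbb E_{Y_t}\theta(Y_t)\,\mathrm e(\langle X,Y_t\rangle/L)\big|^2\le\mathbb E\sqrt{\psi(Y_t-Y_t')}\le\sqrt{\mathbb E\,\psi(Y_t-Y_t')}.$$
Thus $\mathbb E\,\psi(Y_t-Y_t')\ge2\gamma_{t+1}$, and the construction continues.

Fix $T$. For $t\le T$ we have $\gamma_t=2^{-o(N)}$. Some $t\in\{0,\dots,T-1\}$ satisfies $|S_{t+1}|\le|G|^{1/T}|S_t|$. Squaring (3) at level $t+1$ and summing shows that $y_1-y_2=y_3-y_4$ has at least $2^{-o(N)}|G|^{-1/T}|S_t|^3$ solutions in $S_t$.

The two results quoted in Section 2.2 now give a subgroup $H$ with $|H|\le|S_t|$, and a coset $a+H$ containing at least a fraction
$$\lambda=2^{-O_L(N/T)-o(N)}$$
of $S_t$.

If $Y_r$ lies in a coset of $H$ with probability $\mu$, where $0\le r\le t$, then by (3) the difference $Y_{r-1}-Y_{r-1}'$ does so with probability at least $2^{-o(N)}\mu$. Conditioning on $Y_{r-1}'$ gives the same bound for $Y_{r-1}$ and some coset. Descending from $r=t$, we find that $Y_{-1}$ lies in one coset of $H$ with probability at least $2^{-o(N)}\lambda$.

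For $X$, orthogonality of characters gives
$$\lambda\gamma_t\le\frac1{|H|}\sum_{y\in a+H}\psi(y)\le\Pr[X-X'\in H^\perp].$$
So $X$ lies in one coset of $H^\perp$ with probability at least $\lambda\gamma_t$. Finally, let $T\to\infty$ sufficiently slowly. □

### 6.2 Proof of Theorem 6.1

Suppose that $|J|\ge2^{\eta N}$ along a sequence $N\to\infty$, for some $\eta>0$. A *refinement* passes to a subsequence and replaces each $J$ by a subset of relative size $2^{-o(N)}$.

An infinite chain of successive refinements can be *diagonalized*. From the $t$-th sequence, choose a term with $N$ larger than all earlier choices and with relative size at least $2^{-N/t}$ in the starting sequence. The result refines every member of the chain, apart from finitely many terms.

There are at most $(N+1)^q$ values of $W_ix_i$. Refine so that they all equal one vector $c\notin P$, which may depend on $N$. Put
$$Z_{ij}=W_ix_j-c,\qquad \Theta^\xi_{ij}=\mathrm e(\xi\cdot Z_{ij})\quad\text{for }\xi\in\mathbb Q^q.$$
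Call $\xi$ *trivial* if $\Theta^\xi$ is the all-ones matrix for all large $N$. Call it *mixing* if, for some $\zeta>0$, we have $\|\Theta^\xi\|\le2^{-\zeta N}|J|$ for all large $N$. Both properties survive refinement.

**Step 1: after a refinement, every $\xi$ is trivial or mixing.** Since $\mathbb Q^q$ is countable, by diagonalization it suffices to treat one $\xi=a/L$, with $a\in\mathbb Z^q$ and $L\ge2$. Assume that no refinement makes it mixing.

Let $u_i=W_i^{\mathsf T}a$ and $v_i=x_i$, both modulo $L$. The matrix $\Theta^\xi$ is a unit multiple of the matrix in Lemma 6.2. By our assumption, that lemma applies along a subsequence of every refinement.

Let $U$ and $V$ be the groups generated by the differences of the $u_i$ and of the $v_i$. Let $r(U,V)\le L^N$ be the order of the group of maps $\langle u,\cdot\rangle:V\to\mathbb Z/L$ with $u\in U$. It is monotone in both arguments.

Take $H$ from Lemma 6.2. Restricting these maps to $V\cap H$ is a homomorphism whose image has order $r(U,V\cap H)$. Its kernel contains all maps that come from $U\cap H^\perp$. Therefore
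$$r(U\cap H^\perp,V)\cdot r(U,V\cap H)\le r(U,V).$$
One of the two factors is at most $\sqrt{r(U,V)}$. Keep the indices whose $u_i$, or respectively $v_i$, lies in the coset given by the lemma. This refinement replaces $r$ by at most $\sqrt r$. Repeating and diagonalizing, we reach $r(U,V)=2^{o(N)}$.

Fix an index $j_0$. The $u_i$ lie in one coset of $U$, so they induce at most $r(U,V)$ maps on $V$. Refine so that this map and the value $\langle u_i,v_{j_0}\rangle$ are both independent of $i$. Then
$$\langle u_i,v_j\rangle=\langle u_i,v_{j_0}\rangle+\langle u_i,v_j-v_{j_0}\rangle$$
is independent of $i$. For retained $i$ and $j$, it thus equals $\langle u_j,v_j\rangle\equiv a\cdot c\pmod L$. So $\xi$ is trivial.

From now on the sequence is fixed. The trivial vectors form a group $\Xi$ with $\mathbb Z^q\subseteq\Xi\subseteq\mathbb Q^q$.

**Step 2: a mask of small rank.** Describe the cosets of $P$ by finitely many equations $h(y)=\alpha$ and finitely many congruences whose moduli divide $L_0$. Identify each integer form $h$ with its coefficient vector. Call $h$ *rigid* if $h/2^\tau\in\Xi$ for every $\tau\in\mathbb N$.

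If $h$ is rigid, all the values $h(Z_{ij})$ are divisible by a power of two that tends to infinity with $N$. They also have absolute value $O(N)$. They therefore lie in a set $\mathcal V$ of size $o(N)$, and
$$\mathbf 1[h(Z_{ij})=0]=\prod_{t\in\mathcal V\setminus\{0\}}\Big(1-\frac{h(Z_{ij})}t\Big).$$
For each $i$, this is a polynomial of degree $o(N)$ in the bits of $x_j$.

Let $B_{ij}=1$ if $h(Z_{ij})=0$ for all rigid forms in the description of $P$, and let $B_{ij}=0$ otherwise. There are $2^{o(N)}$ multilinear monomials of degree $o(N)$, so $B$ has real rank $\rho\le2^{o(N)}$. Let $|B|$ be its number of ones. Since its diagonal consists of ones,
$$|J|=\operatorname{tr}B\le\|B\|_*\le\sqrt\rho\,\|B\|_F=\sqrt{\rho|B|}. \tag{4}$$

Draw $(i,j)$ uniformly from the ones of $B$, and write $Z=Z_{ij}$. By (4),
$$\Pr[i=j]=\frac{|J|}{|B|}\le\frac{\rho}{|J|}\longrightarrow0. \tag{5}$$
For a mixing $\xi$, (4) also gives
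$$|\mathbb E\,\mathrm e(\xi\cdot Z)|\le\frac{\|B\|_*\,\|\Theta^\xi\|}{|B|}\le\rho\,2^{-\zeta N}\longrightarrow0.$$
Hence, for every $\xi\in\mathbb Q^q$,
$$\mathbb E\,\mathrm e(\xi\cdot Z)\longrightarrow\mathbf 1[\xi\in\Xi]. \tag{6}$$

**Step 3: the contradiction.** Fourier inversion and (6) give
$$\Pr[Z\equiv0\bmod L_0]\ge L_0^{-q}-o(1).$$

Let $h$ be a form in the description of $P$ that is not rigid, say with $h/2^{\tau_0}\notin\Xi$. For $\tau\ge\tau_0$, the residues $a\in\mathbb Z/2^\tau$ with $ah/2^\tau\in\Xi$ form a subgroup. It does not contain $2^{\tau-\tau_0}$, so its order is less than $2^{\tau_0}$. By (6),
$$\sup_t\Pr[h(Z)=t]\le2^{-\tau}\sum_{a\in\mathbb Z/2^\tau}\big|\mathbb E\,\mathrm e(a\,h(Z)/2^\tau)\big|\le2^{\tau_0-\tau}+o(1).$$
Since $\tau$ is arbitrary, the left side tends to zero.

So with probability at least $L_0^{-q}-o(1)$, the point $W_ix_j=c+Z$ has all of the following properties:

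- it agrees with $c$ modulo $L_0$;
- it agrees with $c$ on every rigid form in the description of $P$;
- it satisfies none of the defining equations whose form is not rigid.

Such a point violates every defining condition that $c$ violates. Since $c\notin P$, the point lies outside $P$, which forces $i=j$. This contradicts (5). □

### 6.3 Proof of the Trichotomy

*Proof of Theorem 3.5.* The three cases are exhaustive, and by Lemma 5.3 they are disjoint. Section 4 proves case (I). Lemmas 5.1 and 5.2, with $\sigma(k)\le(N_A+1)^k$, prove case (III).

In case (II), some rule lies outside $\mathcal L_0$, so by Theorem 5.5 it expresses a prime $p$. Some rule also lies outside $\mathcal L_p$, so it expresses a second characteristic. Lemmas 5.6 and 5.1(a) give the lower bound.

For the upper bound, group the clauses of a star by their lists of rules. There are boundedly many groups. Within a group, let the rows of $W_i$ be the indicator vectors of the roles in $C_i$, and let $x_j$ be the indicator vector of $\hat a_j$. By Lemma 5.3, $\hat a_j$ satisfies $C_i$ exactly when $W_ix_j$ lies in a fixed finite union of cosets. Theorem 6.1 gives $\sigma(k)\le2^{o(N)}$, and Lemma 5.1(b) applies.

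To decide the case, first test whether each rule equals the union of the sets $\mathbb N^q\cap(b+\Lambda)$ obtained from (1). This is a sentence of Presburger arithmetic, and by the proof of Lemma 5.3 it holds exactly when the rule has no pump.

If there are no pumps, apply Theorem 5.5 to all rules with $p=0$. If this produces a prime, apply it again with that prime. We obtain either a witness for case (I) or two expressed characteristics. In the latter event Lemmas 5.6 and 5.1 exclude polynomial sample complexity, so the language is in case (II). □

## 7 Discussion: Consequences for Modeling

Capacities, quorums, majorities and balance conditions need no congruences. For such languages, a single test decides learnability.

**Corollary 7.1.** *Suppose that every rule of $\Gamma$ is a Boolean combination of linear inequalities. If no rule has a pump, then Γ-models are safely learnable with polynomial time and data. Otherwise they require $N_A^{\Omega(k)}/\epsilon$ trajectories.*

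*Proof.* Along a ray $c+jd$, membership in such a rule is eventually constant. So the rule expresses no prime. If it has no pump, Theorem 5.5 places it in $\mathcal L_0$. □

For example, replacing "at least two agents push" by "between two and ten agents push" removes a pump. It places no limit on how many agents act concurrently elsewhere, and the learner need not know which actions push.

For lower and upper concurrency bounds, which are among the cases that Mordoch et al. raise, we also obtain the exact exponent.

**Corollary 7.2.** *Suppose that $\Gamma$ consists of finite intervals, the longest of which contains $r$ integers. For constant $\delta\le1/4$, large $k$, and $N\le N_F=O(N)$,*
$$m_\Gamma(\epsilon,\delta)=\Theta(N^{rw}/\epsilon),$$
*and Span-SAM attains this bound.*

*Proof.* The interval $[l,u]$ is the zero set of $\prod_{t=l}^u(c-t)$. So we may take $p=0$ and $D=rw$ in Section 4.

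For the lower bound, take an interval $[l,u]\in\Gamma$ with $r$ elements. Fix a joint action $E_0$ of $l$ agents. For each joint action $T$ of $rw$ other agents, split $T$ into sets $T_1,\dots,T_w$ of size $r$, and put
$$\hat a_T=E_0\cup T,\qquad C_T=\bigvee_{i=1}^w[l,u](E_0\cup T_i).$$
The joint action $\hat a_{T'}$ violates $C_T$ exactly when $T\subseteq T'$, that is, when $T=T'$. This star has size $\binom{k-l}{rw}N_A^{rw}=\Omega(N^{rw})$. Apply Lemma 5.1(a). □

## 8 Conclusion and Future Work

We classified all finite languages of Presburger counting rules by the cost of learning them safely from concurrent observations. Languages of a single characteristic are learnable with polynomial time and data. Languages with a pump require exponentially many trajectories. All remaining languages lie strictly between.

The classification is a worst-case statement about all models in a language, so a restricted family of models may be easier. It concerns grounded domains, and Span-SAM returns one joint model for the team. Lifted and decentralized versions remain to be developed, and we have not evaluated the algorithm empirically.

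Two quantitative questions remain open. One is the optimal exponent for a general language in case (I). The other is the exact growth rate in case (II). For the rule "not divisible by 6", the latter is tied to the maximum size of matching vector families.
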